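# Learnability of Recursion When Variables Move: Two-Clause Theories with a Ground Base Atom

Claude

*Autonomous unpublished manuscript*

## Abstract

Frazier and Page showed how to predict theories made of one atom and one recursive implication between two atoms. They required unary functions, predicates of bounded arity, and variables that never change argument position. This paper asks what happens when variables may move, and finds that the answer depends on the base atom. If the base atom is ground, the recursive clause needs no restriction at all. One polynomial-time algorithm then predicts every such theory with $O(N^4)$ mistakes on examples of size $N$, whatever the size of the target. If the base atom contains a single occurrence of a variable, prediction is as hard as it is for arbitrary Boolean circuits. The algorithm rests on a structure theorem: with a ground base atom, the least Herbrand model is a nested difference of sets defined by cubic equations.

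## 1. Introduction

The simplest recursive definite clause theories have the form $A\wedge(B\to H)$, where $A$, $B$ and $H$ are atoms. Frazier and Page [1993] proved that these theories are pac-predictable when functions are unary, predicate arity is bounded, and variables are *stationary*. The last condition says that a variable in argument $i$ of $H$ also occurs in argument $i$ of $B$. Their example of a concept that it excludes is

$$[p(a,b,c)]\wedge[p(x,y,z)\to p(z,x,y)].$$

Their negative result and both of their open questions also assume stationary variables. We ask whether concepts like the excluded one can be learned.

There are two obstacles. First, a clause that permutes $k$ arguments in cycles of distinct prime lengths can generate $2^{\Omega(\sqrt k)}$ atoms of the same size, so the positive examples cannot be memorized. Second, the arguments cannot be examined a few at a time. The atom $p(0,\dots,0)$ is not a rotation of $p(1,0,\dots,0)$, yet on any $k-1$ arguments it agrees with one.

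Both obstacles can be overcome, and doing so removes the restrictions on functions and arity as well. Section 2 gives the model. Section 3 determines the structure of the class $\mathcal M_0$, in which $A$ is ground and $B$ and $H$ are arbitrary, and shows that its concepts can be evaluated in polynomial time. Section 4 proves that $\mathcal M_0$ is predictable from equivalence queries alone. To our knowledge this was not known even for clauses that only permute their arguments. Section 5 shows that one variable in the base atom makes prediction cryptographically hard. Section 6 discusses earlier work.

## 2. The Model

A concept is a theory $A\wedge(B\to H)$ with each clause universally quantified. We call $A$ the *base atom* and $B\to H$ the *recursive clause*. Each symbol has a fixed arity, but arities are not bounded. Variables may be repeated, and may occur in $H$ without occurring in $B$. The class $\mathcal M_v$ consists of the concepts whose base atom has at most $v$ occurrences of variables.

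Examples are ground atoms, written out as trees. An example is positive if it belongs to the least Herbrand model $L$ of the target. The size $|t|$ of a term or atom is its number of symbol occurrences.

An *equivalence query* presents a hypothesis, and is answered either by "correct" or by a counterexample. We study *prediction*, so a hypothesis may be any polynomial-time classifier. At every point, the time used must be polynomial in the lengths of the target and of the longest counterexample so far. Such an algorithm yields a pac-prediction algorithm [Angluin, 1988].

In the analysis we regard atoms as terms and add infinitely many constants to the signature. Neither change affects which of the original examples are entailed. Let $U$ be the set of all ground terms. For a term or tuple of terms $t$, let $[t]$ be its set of ground instances. A set $[t]\subseteq U$ is called a *pattern set*.

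An *elementary step* on a term either identifies two of its variables, or replaces one variable everywhere by $f(z_1,\dots,z_r)$, where $r\ge0$ and the $z_i$ are new and distinct. We use the following standard properties [Plotkin, 1970; Reynolds, 1970].

**Fact 1**

(a) *$[t']\subseteq[t]$ if and only if $t'$ is an instance of $t$. In that case $t'$ is obtained from $t$, up to renaming, by finitely many elementary steps.*

(b) *The intersection of two pattern sets is empty or a pattern set.*

(c) *If $U=[t_0]\supsetneq[t_1]\supsetneq\dots\supsetneq[t_j]$, then every member of $[t_j]$ has size at least $j$.*

Part (c) holds because each elementary step increases the size of a term minus its number of distinct variables.

## 3. The Class $\mathcal M_0$

Besides the rotation in Section 1, the class $\mathcal M_0$ contains concepts such as

$$\begin{cases}\mathit{fib}(a,b)\\ \mathit{fib}(x,y)\to \mathit{fib}(y,f(x,y))\end{cases}\qquad
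\begin{cases}\mathit{length}(\mathit{nil},0)\\ \mathit{length}(x,y)\to \mathit{length}(\mathit{cons}(z,x),s(y))\end{cases}$$

and

$$\begin{cases}p(0,0,1)\\ p(0,x,y)\to p(x,y,z).\end{cases}$$

The first copies subterms, and the second introduces new variables. The third generates $p(0,1,z)$ and $p(1,z,z')$ and then stops. We show that permutation of subterms is the only source of difficulty in the whole class.

**Definition 2** *Let $K$ be a term, $X=(x_1,\dots,x_k)$ a list of $k\ge 0$ distinct variables of $K$, and $c\in U^k$. The* cell *$K\langle X=c\rangle$ is the set of ground instances of $K$ in which each $x_i$ has the value $c_i$. If $\pi$ permutes the $k$ coordinates, then $\bigcup_{n\ge0}K\langle X=\pi^nc\rangle$ is an* orbit *of $K$.*

*A* chain *is a finite or infinite sequence of terms $K_0,K_1,\dots$, where $K_0$ is a variable and each later term arises from its predecessor by an elementary step. Its* layers *are the sets $\Lambda_j=[K_j]\setminus[K_{j+1}]$, where $[K_{j+1}]$ is read as empty if $K_j$ is last.*

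By Fact 1(c), the layers of a chain partition $U$. Note also that a cell of $K$ meets $[K\sigma]$ either in the empty set or in a cell of $K\sigma$. Indeed, the conditions $x_i\sigma=c_i$ are either unsatisfiable or determine the variables that occur in them.

Fix a concept in $\mathcal M_0$, and regard the recursive clause as the binary relation $R=[(B,H)]$ on $U$. Put

$$L_n=R^n(A),\qquad I_n=R^n(U),\qquad D_n=\{a: R^n(a)\neq\emptyset\}.$$

Then $L=\bigcup_nL_n$. The sequences $I_n$ and $D_n$ are descending. Each is constant from its first repetition on, because $I_{n+1}=R(I_n)$ and $D_{n+1}=R^{-1}(D_n)$.

Resolving the clause with itself shows that $R^n$ is either empty or of the form $[(S_n,T_n)]$ for terms $S_n,T_n$. For $n=0$ we take both terms to be the same variable. When $R^n$ is nonempty we have $D_n=[S_n]$ and $I_n=[T_n]$, and we let $X_n$ list the variables common to $S_n$ and $T_n$.

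Call a nonempty set $R^n(a)$, with $a\in U$, an *$n$-block*. The $n$-blocks are exactly the cells $T_n\langle X_n=c\rangle$, so they partition $I_n$. Since $A$ is ground, every nonempty $L_n$ is a single $n$-block.

**Lemma 3** *If $j\le n$ and a $j$-block meets an $n$-block, then it is contained in that $n$-block.*

**Proof:** The set $R^n(b)=R^j(R^{n-j}(b))$ is a union of $j$-blocks, and distinct $j$-blocks are disjoint. □

**Lemma 4** *Suppose that every $L_n$ is nonempty and that $I_i=I_{i+1}=[T]$. Then there are $m\le i+|T|$, a list $X$ of variables of $T$, a tuple $c$ and a permutation $\pi$ such that*

$$L_{m+n}=T\langle X=\pi^nc\rangle\quad\text{for all }n\ge0 .$$

*Moreover, $L\cap[T]$ is the union of these cells, and so is an orbit of $T$.*

**Proof:** After renaming, $T_n=T$ for all $n\ge i$. For these $n$, every $n$-block lies in an $(n+1)$-block by Lemma 3. A variable of $T$ outside $X_n$ takes more than one value on an $n$-block, so it is also outside $X_{n+1}$. Thus $X_i\supseteq X_{i+1}\supseteq\cdots$, and $X_m=X_{m+1}$ for some $m$ with $i\le m\le i+|T|$. Call this list $X$, and let $k$ be its length.

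The $m$-blocks and the $(m+1)$-blocks are now the same sets. Hence there is a partial function $F$ on $U^k$ such that $R$ carries $T\langle X=c\rangle$ onto $T\langle X=F(c)\rangle$, or to the empty set when $F(c)$ is undefined. It is surjective because $R(I_m)=I_m$. Define $c$ by $L_m=T\langle X=c\rangle$. Since no $L_n$ is empty, $F^n(c)$ is defined for every $n$.

Unify $(B,H)$ with two renamed copies of $T$, and let $u$ and $v$ be the images of the two copies of $X$. The graph of $F$ is $[(u,v)]$. Since $F$ is surjective, $v$ consists of $k$ distinct variables. Since $F$ is single-valued, each of them occurs in $u$.

If some entry of $u$ were not a variable, every application of $F$ would decrease the total size of a tuple, and $F^n(c)$ would eventually be undefined. So $u$ consists of $k$ variables, which include those of $v$. Therefore $F$ is a permutation $\pi$ of the coordinates, which proves the first claim.

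Finally, suppose $n<m$ and $L_n$ meets $[T]$. By Lemma 3 it lies in some cell $T\langle X=c'\rangle$. Applying $R^{m-n}$ gives $\pi^{m-n}c'=c$. As $\pi$ has finite order, this cell is one of those already listed. □

**Lemma 5 (Layer Lemma)** *For every concept in $\mathcal M_0$ there are a chain $K_0,K_1,\dots$ and sets $O_j$ with*

$$L\cap\Lambda_j=O_j\cap\Lambda_j\quad\text{for all } j.$$

*Each $O_j$ is empty or a cell of $K_j$, except that if $K_j$ is the last term of the chain then $O_j$ may be an orbit of $K_j$.*

**Proof:** We construct pattern sets $U=J_0\supseteq J_1\supseteq\cdots$, where the sequence is either finite or strictly descending. Let $\Delta_i=J_i\setminus J_{i+1}$, with $\Delta_i=J_i$ if $J_i$ is last. Each $\Delta_i$ will satisfy one of three conditions:

1. $L\cap\Delta_i$ is empty.
2. $L\cap\Delta_i=L_n$ for some $n$ with $J_i\subseteq I_n$.
3. $J_i=[T]$ is last, and $L\cap J_i$ is an orbit of $T$.

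This suffices. Delete repetitions and use Fact 1(a) to refine the sequence into a chain. Every layer $\Lambda_j$ then lies in some $\Delta_i$ with $[K_j]\subseteq J_i$. Under condition 2, take $O_j=L_n\cap[K_j]$. This is empty or a cell of $K_j$, because $K_j$ is an instance of $T_n$. Under conditions 1 and 3, take the empty set and the orbit respectively.

For nonempty $L_n$, define its *height* by $h_n=\sup\{i: L_n\subseteq I_i\}$, so that $n\le h_n\le\infty$. If $h_n=i$ is finite, Lemma 3 gives $L_n\subseteq I_i\setminus I_{i+1}$. Also, $L_n\subseteq I_i$ implies $L_{n+1}\subseteq I_{i+1}$, so the finite heights are strictly increasing. Hence every difference $I_i\setminus I_{i+1}$ satisfies condition 1 or 2. If the nonempty $I_i$ are all distinct, they form the required sequence.

Otherwise $I_i=[T]$ for all large $i$, and we begin the sequence with $I_0,I_1,\dots,[T]$. The sets $L_n$ that meet $[T]$ are those of infinite height, and they are contained in $[T]$. If there are none, we are done. If there are some, they are the nonempty $L_n$ from some index $n_0$ on. Two cases remain.

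*The derivation never stops.* If every $L_n$ is nonempty, then $[T]$ satisfies condition 3 by Lemma 4.

*The derivation stops.* Let $L_e$ be the last nonempty set. For $n_0<n\le e$, put

$$E_n=R^n(D_{e+1}).$$

This is empty or a pattern set, as one sees by unifying $S_n$ with a renamed copy of $S_{e+1}$. We claim that $E_n$ is disjoint from $L_n$ and contains $L_j$ for $n_0\le j<n$.

If $L_n$ met $E_n$, it would equal a block $R^n(b)$ with $b\in D_{e+1}$. Then $L_{e+1}=R^{e+1}(b)$ would be nonempty, a contradiction.

Now let $n_0\le j<n$. Since $L_j\subseteq[T]\subseteq I_n$, Lemma 3 gives $L_j\subseteq R^n(b)$ for some $b$. Applying $R^{e-j}$ gives $\emptyset\ne L_e\subseteq R^{n+e-j}(b)$. As $n+e-j\ge e+1$, we have $b\in D_{e+1}$. Thus $L_j\subseteq E_n$, and the claim is proved.

Put $Q_e=[T]$ and $Q_{n-1}=Q_n\cap E_n$ for $n_0<n\le e$. By the claim and downward induction,

$$L\cap Q_n=L_{n_0}\cup\dots\cup L_n .$$

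Each $Q_n$ is therefore nonempty, and so is a pattern set. We also have $L\cap(Q_n\setminus Q_{n-1})=L_n$, $L\cap Q_{n_0}=L_{n_0}$, and $Q_n\subseteq I_n$. Appending $Q_{e-1},\dots,Q_{n_0}$ completes the sequence, with condition 2 at each remaining position. □

Frazier and Page require that the concepts of a class can be evaluated efficiently. The shortest proof of an example may have superpolynomial length here, but the requirement is still met.

**Theorem 6** *Given a concept in $\mathcal M_0$ and a ground atom $y$, whether $y\in L$ can be decided in polynomial time.*

**Proof:** We represent unifiers with shared subterms, so that unification and comparison of terms take polynomial time [Paterson and Wegman, 1978]. Let $M=|A|+2|y|+1$. Accept if $y\in L_n$ for some $n\le M$. Otherwise, reject unless $y\in I_M$ and $A\in D_M$. Each of these tests is a unification problem on at most $M$ copies of the clause.

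In the remaining case, Fact 1(c) gives $I_{|y|}=I_{|y|+1}=[T]$, where $y\in[T]$ and hence $|T|\le|y|$. It also gives $D_{|A|}=D_{|A|+1}$, so $A$ lies in every $D_n$. Lemma 4 therefore applies with $m\le2|y|$, and its proof obtains $X$, $c$ and $\pi$ by unification.

It remains to decide whether the values that $y$ gives to $X$ form the tuple $\pi^nc$ for some $n$. On one cycle of $\pi$, the exponents that work form either the empty set or a residue class modulo a divisor of the cycle's length. We find this class by trying every rotation. By the Chinese remainder theorem, the classes have a common member if and only if every two of them do. □

## 4. Predicting $\mathcal M_0$

The Layer Lemma leaves the learner with an unknown chain and an unknown permutation. Our algorithm recovers neither. It replaces terms by integers and looks for polynomial equations among them. The next lemma shows that degree three is enough, however long the orbit is. It is a variant of a theorem of Grünbaum and Moore [1995], and the use of rationality and of short sums of units comes from that line of work (see Section 6).

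**Lemma 7 (Cubic Lemma)** *Let $c\in\mathbb Q^k$, let $\pi$ permute the coordinates, and let $O=\{\pi^nc:n\ge0\}$. If $y$ is a zero of every rational polynomial of degree at most $3$ that vanishes on $O$, then $y\in O$.*

**Proof:** The complex polynomials of degree at most 3 that vanish on $O$ are the solutions of a rational linear system. They are therefore spanned by rational ones, and all of them vanish at $y$.

Write $c=\sum_{\lambda\in\Omega}c_\lambda$, where the $c_\lambda$ are nonzero eigenvectors of $\pi$ with distinct eigenvalues $\lambda$. The members of $\Omega$ are roots of unity. They are the roots of the monic polynomial $q$ of least degree with $q(\pi)c=0$, and this polynomial is rational. Since cyclotomic polynomials are irreducible, $\Omega$ contains all primitive $d$th roots of unity whenever it contains one.

The linear equations of $O$ force $y=\sum_\lambda z_\lambda c_\lambda$ for some complex numbers $z_\lambda$. The coefficient of $c_\lambda$ is given by a linear form, and this form takes the value $\lambda^n$ at $\pi^nc$. Hence the following holds.

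> ($*$) If two products, each of at most three members of $\Omega$, are equal, then so are the corresponding products of the $z_\lambda$. Repeated factors and the empty product are allowed.

We must find $n$ with $z_\lambda=\lambda^n$ for all $\lambda\in\Omega$.

We first note that every $x\in2\mathbb Z_d$ is a sum of two units of $\mathbb Z_d$. It suffices to check this modulo each prime power dividing $d$. For an odd prime $p$, choose a first summand different from $0$ and $x$ modulo $p$. For $p=2$, use $1+(x-1)$. Adding $1$ if necessary, we see that every element of $\mathbb Z_d$ is a sum of at most three units.

*Roots of one order.* Let $\zeta\in\Omega$ have order $d$. For a unit $a$ of $\mathbb Z_d$ write $\chi(a)=z_{\zeta^a}$, and let $\omega=\chi(1)$. By ($*$), $\chi(-1)\omega=1$. Also by ($*$), the rule $\psi(a+b)=\chi(a)\chi(b)$, for units $a$ and $b$, defines a function $\psi$ on $2\mathbb Z_d$, and $\psi(0)=1$.

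Write $x=a+b$ and $x+2=a'+b'$ as sums of units. Then $a+b+1=a'+b'-1$, so ($*$) gives $\psi(x)\omega=\psi(x+2)\omega^{-1}$. By induction, $\psi(2j)=\omega^{2j}$ for all $j\ge0$.

Every unit has an odd positive representative. For any such representative $a$, we have $\chi(a)\omega=\psi(a+1)=\omega^{a+1}$, and so

$$\chi(a)=\omega^a.$$

If $d$ is even, the representatives $1$ and $d+1$ give $\omega^d=1$. If $d$ is odd, applying ($*$) to $\zeta\cdot\zeta=\zeta^{d+2}$ gives $\omega^2=\omega^{d+2}$, and again $\omega^d=1$. Thus $\omega=\zeta^{n_d}$ for some integer $n_d$, and $z_\lambda=\lambda^{n_d}$ for every $\lambda$ of order $d$.

*Roots of different orders.* Let $d$ and $d'$ be orders of members of $\Omega$, and let $\eta$ be a root of unity of order $g=\gcd(d,d')$. Then $\eta$ is a product of at most three primitive $d$th roots, and also of at most three primitive $d'$th roots. By ($*$), $\eta^{n_d}=\eta^{n_{d'}}$, so $n_d\equiv n_{d'}\pmod g$. The Chinese remainder theorem gives $n\ge0$ with $n\equiv n_d\pmod d$ for every order $d$ that occurs. Hence $y=\pi^nc$. □

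Degree two would not suffice. The six rotations of $(2,1,-1,-2,-1,1)$ form a regular hexagon. A quadratic that vanishes on them vanishes on the circumscribed circle, which has infinitely many rational points.

We now turn terms into numbers. Fix an injective coding $\#$ of symbols and ground terms by positive integers, for instance by reading the written form as a numeral. An *address* is a sequence of argument indices leading down from the root. For an address $u$ of a ground term $y$, let $\mathrm{sym}_u(y)$ and $\mathrm{sub}_u(y)$ be the codes of the symbol and of the subterm at $u$. Both are $0$ if $y$ has no address $u$. We call these two functions the *coordinates at $u$*.

**Definition 8** *A set $V\subseteq U$ is* cubic *if it is the solution set of a system of rational equations of degree at most $3$ in the coordinates, and every address used in the system is an address of every member of $V$.*

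The second condition lets one member of $V$ show the learner a short list that includes all the coordinates it needs.

**Lemma 9** *For every concept in $\mathcal M_0$ there are cubic sets $U=V_0\supseteq V_1\supseteq\cdots$ with the following property. For each $y\in U$, the largest $i$ with $y\in V_i$ exists and is at most $2|y|+1$, and it is odd if and only if $y\in L$.*

**Proof:** With the notation of the Layer Lemma, put

$$V_{2j}=[K_j],\qquad V_{2j+1}=[K_{j+1}]\cup O_j .$$

If the chain is finite, let all later sets be empty. If $y\in\Lambda_j$, then $j\le|y|$ by Fact 1(c). The largest index for $y$ is $2j+1$ if $y\in O_j$, and $2j$ otherwise. This gives the stated property.

The empty set is cubic, being defined by $1=0$. We define $V_{2j}$ and $V_{2j+1}$ using only addresses of $K_j$, which all their members have.

The set $[K_j]$ is defined by linear equations. We take $\mathrm{sym}_u=\#f$ wherever $K_j$ has the non-variable symbol $f$ at $u$, and $\mathrm{sub}_u=\mathrm{sub}_{u'}$ wherever it has the same variable at $u$ and $u'$. For $V_{2j+1}$ we add further equations.

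Suppose $K_j$ is not last. Within $[K_j]$, the set $[K_{j+1}]$ is defined by one more equation of these two kinds, say $\ell=0$. If $O_j$ is empty, add this equation. If $O_j=K_j\langle X=c\rangle$, choose an address $u_i$ of each $x_i$, and add the equations $\ell\cdot(\mathrm{sub}_{u_i}-\#c_i)=0$.

Suppose $K_j$ is last, so that $V_{2j+1}=O_j$. If this set is nonempty it is an orbit, a cell being the orbit of the identity permutation. A member $y$ of $[K_j]$ lies in it exactly when $(\mathrm{sub}_{u_1}(y),\dots,\mathrm{sub}_{u_k}(y))$ lies in the orbit of $(\#c_1,\dots,\#c_k)$ under $\pi$. The Cubic Lemma supplies the equations. □

The algorithm uses the method of Helmbold, Sloan and Warmuth [1990] for nested differences, with the following closure operation. Let $Y$ be a list of ground terms with first element $y_1$. For any $y$, let $\Phi_Y(y)$ be the vector of values at $y$ of all monomials of degree at most 3 in the $2|y_1|$ coordinates at the addresses of $y_1$. Put

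$$\mathrm{cl}(Y)=\{y:\Phi_Y(y)\text{ lies in the linear span of }\Phi_Y(Y)\}.$$

The closure of the empty list is empty.

If $V$ is cubic and $Y\subseteq V$, then $\mathrm{cl}(Y)\subseteq V$. To see this, note that the equations of $V$ use only addresses of $y_1$. Each equation is therefore a linear form in $\Phi_Y$. It vanishes on $\Phi_Y(Y)$, and hence on the span.

The algorithm keeps lists $Y_1,Y_2,\dots$, all initially empty, and repeats three steps.

1. Let $d(y)$ denote the largest $i\ge0$ such that $y$ belongs to each of $\mathrm{cl}(Y_1),\dots,\mathrm{cl}(Y_i)$.
2. Conjecture that $y$ is positive exactly when $d(y)$ is odd.
3. On receiving a counterexample $y$, append it to $Y_{d(y)+1}$.

**Theorem 10** *For every target in $\mathcal M_0$, as long as all counterexamples have size at most $N$, the algorithm receives at most*

$$(2N+1)\binom{2N+3}{3}=O(N^4)$$

*of them. The class $\mathcal M_0$ is pac-predictable, and is predictable in polynomial time from equivalence queries alone.*

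**Proof:** Take the sets $V_i$ of Lemma 9. We show by induction that $Y_i\subseteq V_i$ at all times. Let $y$ be a counterexample and let $d=d(y)$. Then $y\in V_d$, either because $d=0$ or because $\mathrm{cl}(Y_d)\subseteq V_d$. If $y$ were not in $V_{d+1}$, its label would be given by the parity of $d$, and the conjecture would be right about it. So $y\in V_{d+1}$, as required.

It follows that only $Y_1,\dots,Y_{2N+1}$ can be nonempty. A term is appended to a list $Y$ only when it lies outside $\mathrm{cl}(Y)$, and the vector of the first term is nonzero because of the constant monomial. The vectors $\Phi_Y(Y)$ are therefore linearly independent. They have at most $\binom{2N+3}{3}$ entries, which gives the bound.

These entries have polynomially many bits, so a hypothesis is evaluated in polynomial time by Gaussian elimination. Angluin's simulation of equivalence queries by random examples now gives pac-predictability.

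Exact identification also requires halting when the counterexamples grow without bound. For this, alternate the algorithm's queries with those of a second procedure. Its $i$th query is the concept of $\mathcal M_0$ encoded by the $i$th binary string, or the empty set if that string encodes none. These hypotheses can be evaluated by Theorem 6, and one of them is the target. At every moment the second procedure has made no more queries than the first, so the time remains polynomial in the longest counterexample so far. □

The enumeration in the last paragraph serves only to guarantee halting. The substance of the theorem is the bound on mistakes, which depends on the size of the examples and not on that of the target.

## 5. Adding a Variable to the Base Atom

If $A$ contains a variable, $L_n$ need not be a single block, and Section 3 no longer applies. We show that prediction then becomes hard.

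We use the reductions of Pitt and Warmuth [1990]. Such a reduction maps concepts to concepts of polynomial size. It also maps examples to examples in polynomial time, preserving labels and using nothing about the concept except a bound on its size. A prediction algorithm for the second class then gives one for the first.

**Theorem 11** *Prediction of Boolean circuits reduces to prediction of each of these classes:*

(a) *the concepts with no function symbols other than constants, whose recursive clause only permutes its arguments;*

(b) *$\mathcal M_1$, even with one binary predicate, one binary function and three constants.*

*Hence neither class is pac-predictable if one-way functions exist.*

**Proof:** A *residue system* on Boolean inputs $w=(w_1,\dots,w_n)$ consists of moduli $m_1,\dots,m_r$ and labels

$$\ell_i(a)\in\{0,1,w_1,\neg w_1,\dots,w_n,\neg w_n\}\qquad(a\in\mathbb Z_{m_i}),$$

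with $\ell_i(0)=0$ for every $i$. It *accepts* $w$ if, for some $t\ge0$, all the labels $\ell_i(t\bmod m_i)$ are true of $w$.

*From circuits to residue systems.* Take a circuit of NAND gates, padded to have exactly $g$ nodes including its inputs. Assign the first $g$ odd primes to the nodes. The residue of $t$ modulo a node's prime represents the node's value, with 1 for false and 2 for true. We use $r=g+1$ moduli.

- For the input $w_j$, the modulus is its prime. Residue 1 has label $\neg w_j$, and residue 2 has label $w_j$.
- For a gate, the modulus is the product of the distinct primes of the gate and its inputs. A residue has label 1 if it represents values for these nodes that obey the gate.
- The last modulus is the prime of the output node. Residue 2 has label 1.

All other labels are 0. By the Chinese remainder theorem, the system accepts exactly the inputs that the circuit accepts. The sum of the moduli is at most a number $M$ that depends only on $g$ and is polynomial in it.

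*Part (a).* Let $e(w)$ be the tuple of $k=(2n+2)M$ bits that lists $M$ copies of the value of each of the $2n+2$ possible labels. Give each pair $(i,a)$, with $a\in\mathbb Z_{m_i}$, its own position $\langle i,a\rangle$ among the copies of $\ell_i(a)$. Let $\pi$ move the entry at $\langle i,a\rangle$ to $\langle i,a+1\rangle$ and fix all other entries.

The recursive clause is $p(x)\to p(\pi x)$, where $x$ is a tuple of $k$ distinct variables. The base atom has the constant 1 at every position $\langle i,0\rangle$ and distinct variables elsewhere. After $t$ steps, the atoms derived are the $p(b)$ with $b_{\langle i,t\rangle}=1$ for all $i$. So $p(e(w))$ is positive exactly when the system accepts $w$.

*Part (b).* Let $\mathit{list}(\cdots)$ abbreviate a list built from $\mathit{cons}$ and $\mathit{nil}$. For a $k$-tuple $b$, put

$$P(b)=p\bigl(\mathit{list}(b_1,\dots,b_k),\ \mathit{list}(b_{\langle1,0\rangle},\dots,b_{\langle r,0\rangle})\bigr).$$

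The concept is

$$\begin{cases}p(z,\mathit{list}(1,\dots,1))\\ P(x)\to P(\pi x),\end{cases}$$

where the base atom has $r$ ones. The instances of the base atom that have the form $P(b)$ are those with $b_{\langle i,0\rangle}=1$ for all $i$, and the clause applies to no others. As in part (a), $P(e(w))$ is positive exactly when the system accepts $w$. Since $\ell_i(0)=0$, the second argument of $P(e(w))$ is a list of $r$ zeros. The example therefore depends only on $w$ and $g$.

For the last assertion, one-way functions yield pseudorandom functions computed by polynomial-size circuits [Goldreich et al., 1986; Håstad et al., 1999], and these are not pac-predictable. □

The same construction shows that evaluation is NP-hard for both classes: give the label 1 to residues 1 and 2 at every input. The hardness of prediction does not depend on this.

**Theorem 12** *Each class in Theorem 11 has a subclass whose concepts can be evaluated in polynomial time, and to which prediction of Boolean formulas reduces.*

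**Proof:** Take the concepts built as above from residue systems with moduli $m_i=q_{i-1}q_i$, where $q_0,\dots,q_r$ are distinct primes. An example that is not of the form $p(b)$, respectively $P(b)$, is positive only if it is an instance of the base atom. For any other example, cycle $i$ determines which pairs $(t\bmod q_{i-1},\,t\bmod q_i)$ are allowed. Whether a suitable $t$ exists is then a path problem in a layered graph of polynomial size.

A formula over $\wedge,\vee,\neg$ has a layered branching program of polynomial size. We pad its length to a number $r$ that depends only on the size bound. We keep only the source in layer 0 and only the accepting node in layer $r$. Choose primes of polynomial size exceeding the width, and name the nodes of layer $i$ by nonzero residues modulo $q_i$. A residue modulo $q_{i-1}q_i$ receives the label of the edge between the two nodes it names, or 0 if there is no such edge. This system accepts exactly the inputs that satisfy the formula. □

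Kearns and Valiant [1994] showed that a pac-prediction algorithm for Boolean formulas would invert RSA in probabilistic polynomial time. The same therefore holds for these subclasses.

## 6. Related Work

The closest result is the theorem of Frazier and Page [1993] that their class $\mathcal H_k$ is predictable for each fixed predicate arity $k$. Its running time is exponential in $k$, and its Decoupling Lemma relies on unary functions and stationary variables. Theorem 10 needs none of these three restrictions. The classes are nevertheless incomparable, since $\mathcal H_k$ allows variables in the base atom. Theorem 11 shows that such variables cannot be allowed together with an arbitrary recursive clause.

Other positive results for two-clause theories also restrict the recursive clause. Arimura, Ishizaka and Shinohara [1992] identify a subclass of the context-free transformations in the limit from positive data. Cohen [1995a] learns two-clause determinate programs over a background database, assuming constant depth, bounded arity and an oracle for the base case. He also proves hardness for several extensions [Cohen, 1995b]. Our theories have no background database, and our learner needs no oracle beyond equivalence queries.

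The iteration of one binary clause has been studied in automated deduction as *cycle unification* [Bibel et al., 1992; Würtz, 1992], where permutations of variables also arise. The problem is undecidable for general facts and goals [Hanschke and Würtz, 1993]. Its decidability for a ground fact and a ground goal is due to Schmidt-Schauß [1988], and Theorem 6 gives a polynomial bound for that case. We have not found the Layer Lemma in this literature.

Grünbaum and Moore [1995] proved that a rational-valued function on a finite cyclic group is determined up to translation by its autocorrelations of order at most six. Casper and Orozco [2025] extend this to finite abelian groups, using decompositions into units. The relations ($*$) have at most six factors, and the Cubic Lemma is the same phenomenon expressed through equations for one orbit. In those papers the group action is given. The form used here lets a learner find the equations without knowing the action. The encoding of truth assignments by residues in Section 5 goes back to Stockmeyer and Meyer [1973].

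Our hypotheses are not definite clause theories, and we do not know whether $\mathcal M_0$ is pac-learnable in terms of itself. We also leave open the case of unary functions with moving variables and a bounded number of variables in the base atom.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2:319–342.

Arimura, H., Ishizaka, H., and Shinohara, T. (1992). Polynomial time inference of a subclass of context-free transformations. In *COLT-92*, pages 136–143.

Bibel, W., Hölldobler, S., and Würtz, J. (1992). Cycle unification. In *CADE-11*, pages 94–108.

Casper, W. R. and Orozco, B. (2025). Reconstructing rational functions on finite abelian groups with higher autocorrelations. arXiv:2503.21022.

Cohen, W. W. (1995a). Pac-learning recursive logic programs: Efficient algorithms. *Journal of Artificial Intelligence Research*, 2:501–539.

Cohen, W. W. (1995b). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research*, 2:541–573.

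Frazier, M. and Page, C. D. (1993). Learnability in inductive logic programming: Some basic results and techniques. In *AAAI-93*.

Goldreich, O., Goldwasser, S., and Micali, S. (1986). How to construct random functions. *Journal of the ACM*, 33:792–807.

Grünbaum, F. A. and Moore, C. C. (1995). The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Crystallographica A*, 51:310–323.

Hanschke, P. and Würtz, J. (1993). Satisfiability of the smallest binary program. *Information Processing Letters*, 45:237–241.

Håstad, J., Impagliazzo, R., Levin, L. A., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28:1364–1396.

Helmbold, D., Sloan, R., and Warmuth, M. K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196.

Kearns, M. and Valiant, L. G. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95.

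Paterson, M. S. and Wegman, M. N. (1978). Linear unification. *Journal of Computer and System Sciences*, 16:158–167.

Pitt, L. and Warmuth, M. K. (1990). Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467.

Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence*, 5:153–163.

Reynolds, J. C. (1970). Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence*, 5:135–151.

Schmidt-Schauß, M. (1988). Implication of clauses is undecidable. *Theoretical Computer Science*, 59:287–296.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. In *STOC-73*, pages 1–9.

Würtz, J. (1992). Unifying cycles. In *ECAI-92*, pages 60–64.
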